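\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newcommand{\gs}{\mathcal{G}}
\newcommand{\vs}{\mathcal{V}}
\newcommand{\es}{\mathcal{E}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\PR}{P_{\mathcal R}}
\newcommand{\PU}{P_{\mathcal U}}
\newcommand{\PW}{P_{\mathcal W}}
\DeclareMathOperator{\msg}{msg}
\DeclareMathOperator{\nm}{nm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\title{\textbf{Tight Settling-Time Bounds for Anonymous Asynchronous Shortest-Path Protocols on Directed Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Bellman--Ford algorithm can need time proportional to the largest distance divided by the smallest edge weight. We determine how much of this delay is unavoidable for deterministic anonymous broadcast protocols on directed networks of unknown size, started in arbitrary states. Let Reads, Updates and Writes recur within $\PR$, $\PU$ and $\PW$ steps, and let $P=\PR+\PU+\PW$. A protocol has settled when its estimates are correct and its messages no longer change. For large networks, the optimal worst-case settling time per agent lies between $P\sqrt{\PU}$ and $P(\sqrt{\PU}+2)$. The lower bound allows unlimited memory and message size. The upper bound holds for all weights, assumes known windows, and uses messages with one distance and one hop count. With larger messages, the estimates converge in a time governed by the shortest-path diameter, and have ultimate error bounds under bounded noise on the distance values.
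\end{abstract}

\section{Introduction}

Distributed distance estimation underlies routing protocols and much of aggregate computing. The agents are the $n$ vertices of a directed graph $\gs=(\vs,\es)$ with weights $e_{ij}>0$. Agent $i$ hears from the agents in $\Ns(i)=\{j:(i,j)\in\es\}$, and must compute its distance $d_i^*$ to a source set $S$. The Adaptive Bellman--Ford (ABF) algorithm sets $d_i\leftarrow0$ on $S$, and elsewhere
\[
d_i\leftarrow\min_{j\in\Ns(i)}d_j+e_{ij}.
\]
It converges from every initial condition, also asynchronously \cite{bertsekas}. Mo, Dasgupta and Beal bounded its synchronous convergence time and its sensitivity to noise \cite{mo19}. Miller, Bianchi and D\"orfler \cite{miller} treated a model in which Reads, Updates and Writes recur within windows of $\PR$, $\PU$ and $\PW$ steps. They showed that asynchrony multiplies the synchronous time bounds by $P=\PR+\PU+\PW$. From nonnegative initial values, their bound is about $P\,d^*_{\max}/e_{\min}$, where $d^*_{\max}$ is the largest distance and $e_{\min}$ is the smallest weight.

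This quantity is unbounded even on three agents, because an underestimate can circle a light cycle while growing very slowly. The effect is known as the rising value problem, or counting to infinity. It leads to the following question.

\begin{prob}\label{prob:main}
Can a protocol that knows no more about the network than ABF does settle in a time independent of the weights and the initial condition? If so, what is the best such time, and does asynchrony still cost only a factor $P$?
\end{prob}

Known remedies work in other settings. Self-healing gradients relate distances to the speed at which information travels \cite{crf,bis}. The synchronous algorithm of \cite{mo22} raises estimates quickly outside a dead zone, whose width trades speed against noise tolerance. Prescribed-time convergence is possible when neighboring states are available in continuous time \cite{mo26}. In self-stabilization, weight-independent bounds are known with two-way links \cite{dij,dijm}, and with unique identifiers and messages that describe the topology \cite{mt}. The universal protocol of Boldi and Vigna \cite{bv} takes linear time on anonymous directed networks, but is synchronous. Power supply \cite{ab} builds breadth-first trees in linear time on strongly connected networks with identifiers. The $r$-operator method \cite{dt} applies to general directed graphs, and for distances it is ABF itself.

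\textbf{Contributions:} We answer Problem~\ref{prob:main} in the model of \cite{miller}, for deterministic anonymous protocols in which an agent offers the same message to all its readers.
\begin{itemize}
\item We give an algorithm that settles within $(\sqrt{\PU}+2)Pn$ steps, for all weights and initial states. It uses the windows but no information about the network. A message contains one distance and one hop count (Theorem~\ref{thm:upper}).

\item We prove that no protocol has a settling-time bound $cn+o(n)$ with $c<P\sqrt{\PU}$, whatever its memory and message size (Theorem~\ref{thm:lower}). The leading constant is thus exact as $\PU\to\infty$. For comparable windows the optimal time is of order $nP^{3/2}$.

\item For protocols that do not know the windows and settle in linear time under synchrony, the optimal order is $nP^2$ (Corollary~\ref{cor:unknown}). A lower bound superlinear in $P$ also survives with boundedly many identifiers per message, if identifiers are only compared for equality and the final messages are unique (Theorem~\ref{thm:names}).

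\item With larger messages, the estimates converge with $n$ replaced by the shortest-path diameter (Theorem~\ref{thm:relay}). They also obey ultimate bounds under bounded noise on the distance values, with no dead zone and no knowledge of the noise level (Theorem~\ref{thm:robust}).
\end{itemize}
The lower bounds concern protocols that must settle on every directed graph in which the sources are reachable. They do not cover randomized protocols, protocols whose messages change forever, or protocols restricted to strongly connected graphs.

Rejecting an offer by comparing it with one's own earlier estimates is the idea behind feasibility conditions in routing \cite{dual,babel}. Delays that grow with a number carried in a message appear in leader election \cite{vitanyi}. Our algorithm remembers each estimate for a time proportional to its hop count. The lower bound builds on the covering argument \cite{angluin}, used for one-way networks in \cite{mt}, and on the retiming of executions \cite{adls}. Its new ingredient is a schedule that makes a short ring simulate a much longer path.

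Section~\ref{sec:prelim} describes the model. Section~\ref{sec:upper} presents the algorithm and its convergence bounds, and Section~\ref{sec:lower} presents the lower bounds. Section~\ref{sec:robust} treats noise. Section~\ref{sec:mpp} covers most probable paths and min-consensus, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Asynchronous Execution}

We keep the buffers and instructions of \cite{miller}, and allow any local computation.

\begin{defn}
A \emph{protocol} consists of a set of states, a set of messages, and a transition map $F$. Each state $x$ determines a message $\msg(x)$ and an estimate in $\mathbb R\cup\{\infty\}$. Agent $i$ holds a state $x_i$, whose estimate is denoted by $d_i$. Each edge $(i,j)$ has an outbox $m_{ij}$ and an inbox $y_{ij}$. The instructions are
\begin{align*}
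\text{Write}(i,j)&: & m_{ij}&\leftarrow\msg(x_j),\\
\text{Read}(i,j)&: & y_{ij}&\leftarrow m_{ij},\\
\text{Update}(i)&: & x_i&\leftarrow F\bigl(x_i,\ \mathbf 1_{i\in S},\ (e_{ij},y_{ij})_{j\in\Ns(i)}\bigr),
\end{align*}
where the neighbors are listed in a fixed local order. The protocol may depend on the windows, but not on the network.
\end{defn}

An execution starts from arbitrary states and buffers. In each step $t=1,2,\dots$ it performs a queue of distinct instructions, in arbitrary order. Time $t$ means the end of step $t$. Agents have no access to $t$.

\subsection{Assumptions}
\begin{itemize}
\item[\textbf{A1}] Every agent has a directed path to $S$.
\item[\textbf{A2}] Each Read, Update and Write instruction occurs in every $\PR$, $\PU$ and $\PW$ consecutive steps, respectively. These windows are positive integers.
\end{itemize}
Both assumptions are in force throughout.

\begin{defn}
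The \emph{convergence time} of an execution is the first time from which $d_i=d_i^*$ for all $i$. Its \emph{settling time} is the first time from which, in addition, all messages and buffers are constant. For a protocol and given windows, let $\tau(n)$ be the supremum of the settling time over all executions on networks with at most $n$ agents, and let
\[
\kappa=\limsup_{n\to\infty}\tau(n)/n .
\]
\end{defn}

Settling corresponds to the convergence of all estimates and buffers required in \cite{miller}, and to silence in the sense of \cite{dgs}. Private variables may continue to change.

Let $h_i$ be the least number of edges in a path of length $d_i^*$ from $i$ to $S$. Put $D=D(\gs)=1+\max_ih_i$, which is at most the effective diameter of \cite{mo19,miller}. The \emph{shortest-path diameter} $H$ is the least integer such that any two vertices joined by a path are joined by a shortest path with at most $H$ edges. Thus $D\le H+1\le n$.

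\section{Finite-Time Convergence Bounds}\label{sec:upper}

\subsection{The Algorithm}

A \emph{label} is a pair $(v,h)$ of a real value and a nonnegative integer hop count. The label $(v',h')$ \emph{blocks} $(v,h)$ if $v'\le v$ and $h'<h$. A label that travels around a cycle is therefore blocked by its own earlier version.

Agents remember the labels they advertise. They must also forget them, since a false memory could block the correct label. Fix $\alpha>0$. A \emph{mark} is a label $(v,h)$ with a counter in $\{1,\dots,\lceil\alpha h\rceil\}$. The state of agent $i$ consists of a finite set of marks and a finite set $A_i$ of advertised labels. Its message is $A_i$. Its estimate is the least value in $A_i$, or $\infty$ if $A_i$ is empty.

Algorithm~\ref{alg} has two options, \emph{Pareto} and \emph{relay}, which are off unless stated. With relay, the state and message contain a second finite set of labels $B_i$. We write $A_{ij}$ and $B_{ij}$ for the sets in the inbox $y_{ij}$. Minimal labels are those minimal in the coordinatewise order.

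\begin{algorithm}[ht]
\caption{Update$(i)$ with expiring marks}\label{alg}
\begin{enumerate}
\item Form the offers. If $i\in S$, then $O=\{(0,0)\}$. Otherwise $O=\{(v+e_{ij},h+1):j\in\Ns(i),\ (v,h)\in A_{ij}\}$.
\item Let $Z$ be the set of labels of the marks. With \emph{relay}, add $(v+e_{ij},h+1)$ for all $j\in\Ns(i)$ and $(v,h)\in B_{ij}$.
\item Delete from $O$ every offer blocked by an element of $Z$.
\item Let $A_i$ consist of the lexicographically least remaining offer, if there is one. With \emph{Pareto}, keep all minimal remaining offers.
\item Decrease every counter by one, and delete the marks that reach zero. For each $(v,h)\in A_i$ with $h\ge1$, set a mark $(v,h)$ with counter $\lceil\alpha h\rceil$.
\item With \emph{relay}, let $B_i$ be the set of minimal elements of $Z\cup A_i$.
\end{enumerate}
\end{algorithm}

\subsection{Settling and Convergence Times}

Two times govern the algorithm:
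\begin{equation}\label{eq:times}
T_0=(P+\alpha\PU)D,\qquad T_1(\nu)=P\nu\,(1+P/\alpha).
\end{equation}
By time $T_0$, even a slow agent has forgotten every false mark that could block a correct label. By time $T_1(n)$, false labels have such large hop counts that even a fast agent remembers them for a full trip around a cycle. The choice $\alpha=P/\sqrt{\PU}$ balances the two.

\begin{thm}\label{thm:upper}
Every execution of Algorithm~\ref{alg} settles by time $\max\{T_0,T_1(n)\}+PD$. In particular,
\[
\tau(n)\le(\sqrt{\PU}+2)Pn\quad\text{if }\alpha=P/\sqrt{\PU},
\qquad
\tau(n)\le(P+2)Pn\quad\text{if }\alpha=1.
\]
If all initial values are nonnegative, then $T_1(n)$ may be replaced by $P(d^*_{\max}/e_{\min}+1)$.
\end{thm}

\begin{thm}\label{thm:relay}
With relay, every execution converges by time $\max\{T_0,T_1(H+1)\}+PD$. For $\alpha=P/\sqrt{\PU}$ this is at most $(\sqrt{\PU}+2)P(H+1)$.
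\end{thm}
\begin{proof}[Proofs]
See Appendices~\ref{app:genuine} and~\ref{app:upper}.
\end{proof}

Theorem~\ref{thm:relay} bounds only the convergence time. The sets $B_i$ can change later, when old marks expire.

\section{Lower Bounds}\label{sec:lower}

\subsection{Ladders and Rings}

Fix an integer $w\ge2$. Both of the following networks have a single source $0$, which reads from nobody.

The \emph{ladder} $\Lambda_q$ has further agents $1,\dots,q$, called positions. Position $1$ reads from the source with weight $1$. Position $p\ge2$ reads from $p-1$ with weight $1$ and from the source with weight $w$, in this order. If $q<w$, then $d_p^*=p$.

The \emph{ring} $C_N$ has $N\ge2$ further agents, indexed modulo $N$. Agent $a$ reads from $a-1$ with weight $1$ and from the source with weight $w$, in this order. Every ring agent has distance $w$.

In a \emph{round}, all agents simultaneously apply $F$ to the current messages of their neighbors. A state is \emph{stationary} for given inboxes if repeated Updates with those inboxes change neither its message nor its estimate. A state vector is \emph{at rest} if its estimates are correct and every state is stationary for the messages of its neighbors. Equivalently, the estimates are correct and no later round changes a message or an estimate.

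Let $R_w(q)$ be the supremum, over state vectors of $\Lambda_q$, of the number of rounds needed to come to rest. It is nondecreasing in $q$, since a prefix of a ladder evolves autonomously. Moreover,
\begin{equation}\label{eq:slow}
R_w(q)\le\tau(q+1)/\PU .
\end{equation}
To see this, start with buffers that hold the current messages. In every step perform all Writes and then all Reads, and in steps divisible by $\PU$ precede them by all Updates. This schedule satisfies A2, and has performed $\lfloor t/\PU\rfloor$ rounds at time $t$.

The next lemma shows that a protocol that is fast on ladders must be slow on rings.

\begin{lem}\label{lem:cut}
Let $N\ge2$ and $N+1\le q<w$. If $R_w(q)\le(N-1)P$, then some execution on $C_N$ has an incorrect estimate at time $(q-2)P$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

The schedule freezes one link of the ring, and moves this cut forward by one agent every $P$ steps. The agents ahead of the cut run at full speed. They cannot distinguish their situation from the far end of a ladder, so they come to rest on ladder distances before the cut reaches them.

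\subsection{The Optimal Settling Time}

\begin{thm}\label{thm:lower}
For all windows, every protocol satisfies $\kappa\ge P\sqrt{\PU}$. Hence the infimum $\kappa^*$ of $\kappa$ over all protocols satisfies
\[
P\sqrt{\PU}\ \le\ \kappa^*\ \le\ P\bigl(\sqrt{\PU}+2\bigr).
\]
\end{thm}
\begin{proof}
Suppose that $\kappa<c<P\sqrt{\PU}$. For large $N$ put
\[
q=\lfloor(N-1)P\PU/c\rfloor-1,\qquad w=q+1.
\]
Since $P\PU/c>1$, we have $q\ge N+1$. By \eqref{eq:slow}, $R_w(q)\le c(q+1)/\PU\le(N-1)P$. Lemma~\ref{lem:cut} gives $\tau(N+1)>(q-2)P$. Letting $N\to\infty$, we obtain $\kappa\ge P^2\PU/c>c$, a contradiction. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Unknown Windows and Named Agents}

If a protocol does not depend on the windows, then neither does $R_w$.

\begin{cor}\label{cor:unknown}
Consider a protocol that does not depend on the windows, and let $n\ge3$.
\begin{enumerate}
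\item[(a)] Suppose that $\tau(m)\le fm$ for all $m$ when all three windows equal $1$. For any windows with $P\ge4f$, some execution on $n$ agents has convergence time greater than $(n-2)P^2/f-4P$.
\item[(b)] Let $w>n$. For any windows with $P\ge R_w(w-1)$, some execution on $C_{n-1}$ has convergence time greater than $(w-3)P$.
\end{enumerate}
\end{cor}
\begin{proof}
Apply Lemma~\ref{lem:cut} with $N=n-1$. In (a), take $q=\lfloor(n-2)P/f\rfloor-1\ge n$ and $w=q+1$, and note that $R_w(q)\le f(q+1)$ by \eqref{eq:slow}. In (b), take $q=w-1$.
\end{proof}

Algorithm~\ref{alg} with $\alpha=1$ attains the order $nP^2$ in (a). On the ring in (b), the bound of \cite{miller} for ABF from nonnegative initial values is $wP$. So once $P$ is large enough, no window-independent protocol with finite $R_w$ improves that bound by more than $3P$.

Now give the agents distinct names from an infinite set, and let $F$ also receive the agent's own name. We call the names \emph{opaque} if permutations of names act on states and messages, commute with $F$ and $\msg$, and preserve estimates. This expresses that names are only copied and compared for equality. Messages \emph{carry at most $M$ names} if each message $y$ has a set $\nm(y)$ of at most $M$ names such that $\nm(\pi y)=\pi\nm(y)$ for all permutations $\pi$, and $\pi y=y$ whenever $\pi$ fixes $\nm(y)$ pointwise.

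\begin{thm}\label{thm:names}
Suppose that names are opaque, that messages carry at most $M$ names, and that all state vectors at rest on a given named network have the same messages. If $\PU\ge2^{M+2}$, then
\[
\kappa\ge\tfrac13P\,\bigl\lfloor\PU^{1/(M+2)}\bigr\rfloor .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:names}.
\end{proof}

\section{Robustness}\label{sec:robust}

\subsection{Noise Model}

Following \cite{miller}, we let noise perturb a value whenever it is Written, Read, or increased by an edge weight. The perturbations may differ between labels and over time. Hop counts are transmitted exactly, and stored marks are not perturbed.
\begin{itemize}
\item[\textbf{A3}] The three perturbations incurred across an edge sum to a number in $[-\epsilon_{\min},\epsilon_{\max}]$, where $\epsilon_{\max}\ge0$ and $0\le\epsilon_{\min}<e_{\min}$.
\end{itemize}
Put $\epsilon=\epsilon_{\min}+\epsilon_{\max}$. Let $\gs^-$ and $\gs^+$ have the weights $e_{ij}-\epsilon_{\min}$ and $e_{ij}+\epsilon_{\max}$. Let $H_\epsilon$ be the least nonnegative integer with the following property: every walk with more than $H_\epsilon$ edges has a \emph{shortcut}, meaning a walk with the same endpoints and at most $H_\epsilon$ edges, whose length in $\gs^+$ is at most the length of the original walk in $\gs^-$. It is finite by A3, is at least $H$, and equals $H$ without noise.

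\subsection{Robustness Bounds}

\begin{thm}\label{thm:robust}
Assume A1--A3, and run Algorithm~\ref{alg} with the Pareto option. Let $\nu=n$, or $\nu=\min\{n,H_\epsilon+1\}$ if relay is also used. From every initial condition, and for every agent $i$,
\begin{align*}
d_i(t)-d_i^*&\le(D-1)^2\epsilon &&\forall t\ge T_0+PD,\\
d_i^*-d_i(t)&\le(D(\gs^-)-1)\epsilon_{\min} &&\forall t\ge T_1(\nu)+\PU .
\end{align*}
For $\alpha=P/\sqrt{\PU}$, both bounds hold from time $(\sqrt{\PU}+2)P\nu$.

If, for every $i$, each path from $i$ to $S$ has length either $d_i^*$ or more than $d_i^*+(D-1)^2\epsilon$, then the first bound improves to $(D-1)\epsilon_{\max}$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

On any fixed network the last condition holds for all sufficiently small noise. The estimates then satisfy the ultimate bounds that \cite{miller} gives for ABF, after a time bounded independently of the weights and the initial condition. For larger noise, our overestimate bound is quadratic in $D$, whereas that of ABF is linear.

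\section{Most Probable Path and Min-Consensus}\label{sec:mpp}

The substitution $e_{ij}=-\log p_{ij}$ turns the most probable path problem into a shortest-path problem \cite{miller}, so the bounds above apply to it. The proofs of Theorems~\ref{thm:upper} and~\ref{thm:relay} use only $e_{ij}\ge0$, apart from the claim involving $e_{\min}$. Links that succeed with probability one are therefore allowed in those theorems, although ABF need not converge to the correct values in their presence.

Zero weights also capture min-consensus. Here agent $i$ has an input $u_i>0$, and must output the least input among itself and the agents it hears from, directly or indirectly. Give all links weight $0$, and join each $i$ to a locally simulated source by an edge of weight $u_i$. Algorithm~\ref{alg} then solves the problem. Conversely, the proof of Lemma~\ref{lem:cut} uses the weights only to make the correct output at position $q$ differ from that on the ring. This still holds if position $1$ has input $1$ and all other agents have input $2$. Hence both bounds in Theorem~\ref{thm:lower} hold for min-consensus.

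\begin{exmp}
Take the windows $(\PR,\PU,\PW)=(8,8,2)$ used in an example of \cite{miller}. For each of these problems, $50.9<\kappa^*<87$. On the ten-agent ring $C_9$ with $w=10^6$, ABF started from zero needs $10^6$ rounds. Algorithm~\ref{alg} settles within $870$ steps, from every state and under every schedule.
\end{exmp}

\section{Conclusion}\label{sec:conclusion}

The rising value problem can be removed from anonymous directed asynchronous networks by adding a hop count to each message and expiring marks to each agent. For deterministic broadcast protocols that settle, the optimal cost per agent is $P\sqrt{\PU}$, up to an additive $2P$. Communication delays enter linearly, while uncertainty in the agents' own speeds contributes a further square root.

Three questions remain open. We do not know the optimal exponent when messages carry $M\ge1$ names. We do not know whether the settling time, like the convergence time, can be bounded in terms of $H$. Finally, it would be useful to decide whether weight-independent convergence is compatible with an overestimate bound linear in $D$ for all noise allowed by A3.

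\appendix

\section{Elimination of False Labels}\label{app:genuine}

This appendix applies to Algorithm~\ref{alg} with any options, under A3 or without noise.

\begin{lem}\label{lem:time}
An Update of $i$ in step $t>P$ uses, for each $j\in\Ns(i)$, the message produced by an earlier Update of $j$ in a step at least $t-P$.
\end{lem}
\begin{proof}
By A2, the last preceding Read$(i,j)$ is in a step at least $t-\PR$. The last Write$(i,j)$ before that Read is in a step at least $t-\PR-\PW$. The last Update$(j)$ before that Write is in a step at least $t-P\ge1$.
\end{proof}

Call a label $(v,h)$ \emph{genuine} at $i$ if some walk from $i$ to $S$, with exactly $h$ edges and length $\ell$, satisfies
\[
\ell-h\epsilon_{\min}\le v\le\ell+h\epsilon_{\max}.
\]
A genuine label at $j$ remains genuine when it is extended across an edge $(i,j)$.

\begin{lem}\label{lem:low}
Consider an Update in step $t$.
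\begin{enumerate}
\item[(a)] Its offers with hop count $h$ are genuine if $t>Ph$.
\item[(b)] The elements of its sets $Z$ and $B_i$ with hop count $h$ are genuine if $t>Ph+\PU\lceil\alpha h\rceil$. In particular, this holds if $h\le D-1$ and $t>T_0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We use induction on $h$. The only offer with $h=0$ is $(0,0)$ at a source. By Lemma~\ref{lem:time}, an offer with $h\ge1$ extends a label advertised in a step greater than $P(h-1)$.

(b) A mark is consulted in at most $\lceil\alpha h\rceil$ Updates after it is set, or after the start if it is initial. These Updates occur within $\PU\lceil\alpha h\rceil$ steps. So a mark consulted in step $t$ was set in a step greater than $Ph$, and is genuine by (a). The labels in $A_i$ are also covered by (a). A relayed label extends an element of some $B_j$ with hop count $h-1$, formed in a step at least $t-P$, and is genuine by induction on $h$. Finally, $h\le D-1$ gives $Ph+\PU\lceil\alpha h\rceil\le P(D-1)+\alpha\PU D+\PU\le T_0$.
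\end{proof}

\begin{lem}\label{lem:all}
Let $\nu=n$, or let $\nu=H_\epsilon+1$ if relay is used. Every label advertised by an Update in a step $t>T_1(\nu)$ is genuine.
\end{lem}
\begin{proof}
Suppose that agent $i_0$ advertises a label $(v_0,h)$ that is not genuine, in step $t_0=t$. By Lemma~\ref{lem:time} we can trace this label backwards. We obtain successively earlier Updates, of agents $i_k$ in steps $t_k$, which advertise labels $(v_k,h-k)$ that are not genuine. They satisfy
\[
t_{k+1}\ge t_k-P,\qquad v_k-v_{k+1}\ge e_{i_ki_{k+1}}-\epsilon_{\min}\ge0 .
\]
No $i_k$ is a source, so the trace continues until $t_k\le P$. Since $t>P\nu$, it includes the indices $0,\dots,\nu$.

Lemma~\ref{lem:low}(a) gives $h-k\ge t_k/P$. If $t_k\ge t-P\nu$, then $t_k>P^2\nu/\alpha$, and so $\alpha(h-k)>P\nu$. An agent Updates at most once per step. Therefore:
\begin{quote}
$(*)$ If $t_k\ge t-P\nu$, then the mark $(v_k,h-k)$ is consulted in every later Update of $i_k$ up to step $t$.
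\end{quote}

Let $\nu=n$. There are indices $k<l\le n$ with $i_k=i_l$, and $t_l\ge t-Pn$. By $(*)$, the mark $(v_l,h-l)$ is consulted in the Update that advertises $(v_k,h-k)$. It blocks that label, a contradiction.

Let $\nu=H_\epsilon+1$, with relay. Let $m$ be the least index with $t_m<t-PH_\epsilon$, which exists because $t-PH_\epsilon>P$. Then $m>H_\epsilon$ and $t_m\ge t-P\nu$. The walk $i_0,\dots,i_m$ has a shortcut with $r\le H_\epsilon$ edges, whose length in $\gs^+$ is at most $v_0-v_m$.

Apply Lemma~\ref{lem:time} along the shortcut, starting from the Update of $i_0$ in step $t$. This gives a chain of Updates that ends at an Update of $i_m$ in a step in $[t-PH_\epsilon,t]$. By $(*)$, the set $Z$ of that Update contains $(v_m,h-m)$. At each Update of the chain, every element of $Z$ is coordinatewise at least some element of the resulting set $B$. Following the chain forwards, the set $Z$ of $i_0$ in step $t$ thus contains a label with value at most $v_0$ and hop count at most $h-m+r<h$. This label blocks $(v_0,h)$, a contradiction.
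\end{proof}

\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:relay}: Finite-Time Convergence}\label{app:upper}

There is no noise here. A genuine label at $i$ is therefore lexicographically at least $(d_i^*,h_i)$. If its hop count is less than $h_i$, then its value exceeds $d_i^*$.

Let $\theta=\max\{T_0,T_1(\nu)\}$, where $\nu=n$ for Theorem~\ref{thm:upper} and $\nu=H+1$ for Theorem~\ref{thm:relay}. We show by induction on $h_i$ that every Update of $i$ in a step $t>\theta+Ph_i$ produces $A_i=\{(d_i^*,h_i)\}$.

This holds at sources, because nothing blocks $(0,0)$. For $i\notin S$, choose $j\in\Ns(i)$ with $d_i^*=e_{ij}+d_j^*$ and $h_j=h_i-1$. By Lemma~\ref{lem:time} and the induction hypothesis, $(d_i^*,h_i)$ is an offer. By Lemma~\ref{lem:low}(b), every element of $Z$ with a smaller hop count is genuine, and so has a larger value. The offer is thus not blocked, and the advertised label is lexicographically at most $(d_i^*,h_i)$. It is genuine by Lemma~\ref{lem:all}, so equality holds.

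Since $h_i\le D-1$, all Updates after time $\theta+P(D-1)$ produce the final sets $A_i$. Within $P$ more steps every agent Updates, and its message is then Written and Read. So all estimates are correct from time $\theta+PD$. Without relay, all messages and buffers are constant from then on. The explicit bounds follow from \eqref{eq:times} and $D\le\nu$.

Finally, suppose that all initial values are nonnegative, so that all later values are as well. A label that is not genuine and is advertised in a step $t>Pk$ can be traced back across $k$ edges. Its value is therefore at least $ke_{\min}$, which exceeds $d^*_{\max}$ for $k=\lfloor d^*_{\max}/e_{\min}\rfloor+1$. This fact can replace Lemma~\ref{lem:all} in the induction. \qed

\section{Proof of Lemma~\ref{lem:cut}: A Ring Simulates a Ladder}\label{app:cut}

For $p\ge2$, call the ring agent $p\bmod N$ the \emph{host} of position $p$. Put $t_p=(p-2)P$. \emph{Phase $p$} consists of the steps $t_p+1,\dots,t_{p+1}$.

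\emph{Initial condition.} Choose a vector $(z_0,\dots,z_{N+1})$ at rest on $\Lambda_{N+1}$. One exists because $R_w(N+1)\le R_w(q)<\infty$. Give the source the state $z_0$, and give the host of $p$ the state $z_p$ for $2\le p\le N+1$. Fill all buffers with the current messages. The message of the source never changes, and we omit it below.

\emph{Schedule.} By default, a step performs all Updates, then all Writes, then all Reads. In phase $p$, let $a$ be the host of $p$, let $a'=a+1$, and number the steps $1,\dots,P$. We make three exceptions.
\begin{enumerate}
\item Update$(a)$ is omitted in steps $1,\dots,\PU-1$.
\item Write$(a',a)$ is moved to the front of step $\PU$, and is omitted in steps $\PU+1,\dots,\PU+\PW-1$.
\item Read$(a',a)$ is moved to the front of step $\PU+\PW$, and is omitted in steps $\PU+\PW+1,\dots,P-1$.
\end{enumerate}
These instructions are omitted for $\PU-1$, $\PW-1$ and $\PR-1$ consecutive steps. The last step of each phase is a default step. Hence A2 holds, and all buffers are current at the end of each phase.

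The Write in step $\PU$ precedes the first Update of $a$ in the phase. The Read in step $\PU+\PW$ precedes the next Write. The next Read follows the last Update of $a'$ in the phase. Consequently, in every step of phase $p$:
\begin{itemize}
\item[(i)] the host of $p+1$ Updates using the message that the host of $p$ had at time $t_p$;
\item[(ii)] the hosts of $p+2,\dots,p+N-1$ Update using the messages that their predecessors had at the end of the previous step.
\end{itemize}

\emph{Simulation.} Put $\xi_0=z_0$ and $\xi_1=z_1$. For $p\ge2$, let $\xi_p$ be the state of the host of $p$ at time $t_p$. We prove by induction that $(\xi_0,\dots,\xi_p)$ is at rest on $\Lambda_p$ for $2\le p\le q$. For $p=2$ this holds because $\xi_2=z_2$.

Let $p\ge3$ and $u=\max\{2,p-N+1\}$. Consider a run on $\Lambda_p$ that starts at time $t_u$ and performs one round per step. Positions $0,\dots,u$ start in the states $\xi_0,\dots,\xi_u$. Positions $u+1,\dots,p$ start in the states that their hosts have at time $t_u$. We claim that each position $k\in\{u+1,\dots,p\}$ has the same state as its host up to time $t_k$.

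Suppose that this is true up to the start of phase $r$, where $u\le r<p$. Every position $k\le r$ has then reached the state $\xi_k$, no earlier than its predecessor reached $\xi_{k-1}$. By the induction hypothesis, $\xi_k$ is stationary for $\msg(\xi_{k-1})$. So these positions keep their messages, and position $r$ sends $\msg(\xi_r)$ throughout the phase. Since $p\le r+N-1$, properties (i) and (ii) show that positions $r+1,\dots,p$ and their hosts perform identical Updates in this phase. This proves the claim.

At time $t_p$, position $p$ is therefore in state $\xi_p$, and its predecessor sends $\msg(\xi_{p-1})$. The run is at rest at that time. Indeed, if $p\le N+1$, then it started from $(z_0,\dots,z_p)$. Otherwise it has lasted $(N-1)P\ge R_w(p)$ rounds. Thus $\xi_p$ has estimate $p$ and is stationary for $\msg(\xi_{p-1})$, which completes the induction.

At time $t_q=(q-2)P$, the host of $q$ has estimate $q$, while its distance in $C_N$ is $w>q$. \qed

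\section{Proof of Theorem~\ref{thm:names}: Named Agents}\label{app:names}

Let $K=\lfloor\PU^{1/(M+2)}\rfloor\ge2$, and suppose that $\kappa<KP/3$. For a large integer $b$, put $b_j=K^jb$, $q=2b_{M+1}$ and $w=q+1$. Since $2\kappa K^{M+1}<P\PU$, inequality \eqref{eq:slow} gives $R_w(q)\le bP$, for any naming of the ladder. Give position $p$ the name $p$, and let $y_p$ be its unique message at rest.

\emph{Names do not reappear.} We have $\nm(y_p)\subseteq\{0,\dots,p\}$. Otherwise, exchanging two suitable unused names would give a vector at rest on $\Lambda_p$ with a different message.

Now let $1\le k\le p$ and $k\notin\nm(y_p)$, and let $\pi$ exchange $k$ with a name outside $\{0,\dots,p+1\}$. Take a vector at rest on $\Lambda_{p+1}$. Since $\pi$ fixes $y_0$ and $y_p$, applying it only to the states of positions $0,\dots,p$ gives a vector at rest on the renamed ladder. So does applying it to all states. By uniqueness $\pi y_{p+1}=y_{p+1}$, and hence $k\notin\nm(y_{p+1})$. Each name $k\ge1$ therefore occurs exactly in the messages $y_p$ with $k\le p<k+\ell(k)$, for some lifetime $\ell(k)\in\{0,1,\dots,\infty\}$.

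\emph{A long interval of short lifetimes.} There are $j\in\{0,\dots,M\}$ and $s\ge1$, with $s+b_{j+1}\le q$, such that $\ell(k)\le2b_j$ for all $k\in(s,s+b_{j+1}]$. Suppose not, and put $k_{M+1}=1$. For $j=M,\dots,0$, choose $k_j\in(k_{j+1},k_{j+1}+b_{j+1}]$ with $\ell(k_j)>2b_j$. These intervals end at or before $1+b_{M+1}+\dots+b_1\le q$. For each $j\le M$ we have $k_0-k_j\le b_1+\dots+b_j<2b_j$. So $y_{k_0}$ carries the $M+1$ names $k_0,\dots,k_M$, a contradiction.

\emph{Simulation.} Put $L=b_j$ and $N=3L$. Name the ring agents $s+1,\dots,s+N$, and let the host of $p>s$ be the agent whose name is congruent to $p$ modulo $N$. Start the source and these agents in their states in a vector at rest on $\Lambda_{s+N}$. Use the schedule of Appendix~\ref{app:cut}, with $t_p=(p-s-1)P$.

For $s\le p\le s+KL$, obtain $\hat y_p$ from $y_p$ by replacing each name greater than $s$ with the name of its host. Such names lie in $(p-2L,p]$, so the replacement is injective. We show by induction on $p\in(s,s+KL]$ that, at time $t_p$, the host of $p$ has estimate $p$ and message $\hat y_p$, and is stationary for $\hat y_{p-1}$.

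For $p\le s+N$, the comparison run of Appendix~\ref{app:cut} starts at rest, and proves the claim. For larger $p$, rename $\Lambda_p$ as follows. Positions in $(p-N,p]$ take the names of their hosts, positions up to $s$ keep their names, and the others take fresh names. All names are distinct. For $p-L\le k\le p$, the message of position $k$ at rest is now $\hat y_k$, because $(k-2L,k]\subseteq(p-N,p]$.

Start the comparison run on this ladder at time $t_{p-L}$, with the positions up to $p-L$ at rest and the others in their hosts' states. By (i), (ii) and the induction hypothesis, each position $k>p-L$ agrees with its host until time $t_k$, exactly as in Appendix~\ref{app:cut}. At time $t_p$ the run has lasted $LP\ge R_w(q)$ rounds, so it is at rest. This proves the claim for $p$.

Taking $p=s+KL<w$ gives an incorrect estimate at time $(KL-1)P$. Hence $\tau(3L+1)>(KL-1)P$. Since $L\ge b$ is arbitrarily large, $\kappa\ge KP/3$, a contradiction. \qed

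\section{Proof of Theorem~\ref{thm:robust}: Robustness Bounds}\label{app:robust}

\emph{Underestimates.} By Lemma~\ref{lem:all}, every label in $A_i$ is genuine from time $T_1(\nu)+\PU$. Its value is then at least the distance from $i$ to $S$ in $\gs^-$. That distance is attained by a path with at most $D(\gs^-)-1$ edges, so it is at least $d_i^*-(D(\gs^-)-1)\epsilon_{\min}$.

\emph{Overestimates.} Put $\lambda=(D-1)\epsilon$. Among the walks from $i$ to $S$ that minimize the length plus $\lambda$ times the number of edges, choose one with the fewest edges. It is a path, say of length $\ell_i$ with $k_i$ edges. Comparison with a shortest path of $h_i$ edges gives
\begin{equation}\label{eq:penalty}
k_i\le h_i\le D-1,\qquad \ell_i+\lambda k_i\le d_i^*+(D-1)^2\epsilon .
\end{equation}
Every walk from $i$ to $S$ with fewer than $k_i$ edges has length greater than $\ell_i+\lambda$. Hence a genuine label at $i$ with hop count less than $k_i$ has value greater than
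\begin{equation}\label{eq:gap}
\ell_i+\lambda-(D-1)\epsilon_{\min}\ \ge\ \ell_i+k_i\epsilon_{\max}.
\end{equation}

We show by induction on $k_i$ that every Update of $i$ in a step $t>T_0+Pk_i$ advertises a label that is coordinatewise at most $(\ell_i+k_i\epsilon_{\max},k_i)$. This is clear at sources. Otherwise, the next vertex $j$ on the chosen path has $k_j=k_i-1$ and $\ell_j=\ell_i-e_{ij}$. By Lemma~\ref{lem:time} and the induction hypothesis, $i$ has an offer that satisfies the bound. A label blocking it would have hop count less than $k_i$, and would be genuine by Lemma~\ref{lem:low}(b). This is impossible by \eqref{eq:gap}. So the offer survives, and the Pareto option keeps a label that is coordinatewise no larger.

It follows that $d_i(t)\le\ell_i+k_i\epsilon_{\max}$ for all $t\ge T_0+PD$. Since $k_i\epsilon_{\max}\le k_i\lambda$, inequality \eqref{eq:penalty} gives the first bound. Under the additional condition on path lengths, \eqref{eq:penalty} forces $\ell_i=d_i^*$, which gives the bound $(D-1)\epsilon_{\max}$. The time stated for $\alpha=P/\sqrt{\PU}$ follows from \eqref{eq:times} and $D\le\nu$. \qed

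\end{document}
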